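\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}

\title{When Do Two Thresholds Suffice? A Short Proof of the Banerjee--Ulukus Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a slotted status update system in which the packet in service may be replaced by a fresh one, and service takes a single slot with positive probability. Banerjee and Ulukus state that a double-threshold policy minimizes the average age of information under any one of three conditions. The first bounds the hazard rates of the service time. The other two restrict the value iterates when the service time is bounded and the age is capped at a large level. We give a short, self-contained proof in all three cases. Each case is one induction on the undiscounted finite-horizon cost, and none uses concavity or an existence theorem for optimal policies. The first two conditions need no largeness of the cap. For the third, the cap must exceed a constant determined by the service time distribution.
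\end{abstract}

\section{Introduction}
A sampler sends time-stamped packets to a monitor through a server with random service times. In each slot, it may leave the current packet in service, or discard it and submit a fresh one. The old packet may be closer to delivery, while the fresh one is worth more when it arrives. The objective is the long-run average of the age of information at the monitor \cite{survey}.

Optimal sampling without preemption is treated in \cite{sun}. Reference \cite{arafa} adds preemption at a fixed cutoff. Banerjee and Ulukus \cite{BU} optimize over all causal policies in discrete time. Their main result, \cite[Thms.~6 and~9]{BU}, says that a \emph{double-threshold} policy is optimal if no hazard rate from the third slot on exceeds that of the first slot, or if one of two assumptions on the value iterates holds in a model with bounded service times and a large age cap $K$. The route laid out there passes through the existence of a stationary optimal policy, a discounted problem, concavity of its value function, and a transfer to relative value functions. Only the concavity step is proved in \cite{BU}. The rest is deferred to a journal version, and we know of no published proof of the double-threshold result.

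Among later works, \cite{LUA} reproves the condition of \cite{BU} under which always preempting is optimal, in a model with bounded packet age. References \cite{LIU1,LIU2} derive optimality equations in continuous time, and obtain threshold policies for exponential service. In the exponential and the non-preemptive cases, their value function is linear in the age, with the mean service time as its slope.

Our proof is built on such slopes. Without a cap, one more unit of age costs one unit per slot until the next delivery, and nothing afterwards. The slopes therefore obey a one-line recursion in which the values after delivery do not appear. We take the real-valued age variable from \cite{BU}. Induction along value iteration is a standard method \cite{puterman}, and our passage to the average cost is the contraction argument of White \cite{white}, which we write out because the age may be unbounded.

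We first reduce the problem to the sign of a single function. Then, we prove \cite[Thm.~6]{BU} as Theorem~\ref{th:A}. Finally, we prove the two halves of \cite[Thm.~9]{BU} as Theorems~\ref{th:B} and~\ref{th:C}. Only Theorem~\ref{th:C} uses the standing hypothesis of \cite{BU} that $K$ is large enough. It takes the form $K\geq K_0$, where $K_0$ depends on the service time distribution, and not only on its support.

\section{System Model and Problem Formulation}
The service times are independent copies of a positive integer random variable $Y$ with $\mathbb{P}(Y=1)>0$. Let $L\leq\infty$ be the supremum of its support. The case $L=1$ is trivial, so let $L\geq2$. For integers $1\leq j\leq L$, put
\begin{align}
q_j=\mathbb{P}(Y=j\mid Y\geq j),\qquad r_j=1-q_j .
\end{align}
In particular, $0<q_1<1$.

The age $v(t)$ of the monitor grows by one in every slot without a delivery. A delivery resets it to the service time of the delivered packet. Starting from an empty server and any initial age, we seek a causal policy $\pi$ that minimizes
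\begin{align}\label{eq:obj}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\mathbb{E}_\pi[c(v(t))],
\qquad c(v)=\min\{v,K\}.
\end{align}
The choice $K=\infty$ gives the Markov decision process (MDP) $\Delta$ of \cite{BU}. An integer $K\geq L$ gives their MDP $\Delta_K$, since $\min\{v(t),K\}$ is exactly an age that saturates at $K$. Both choices are allowed throughout.

\section{Optimal Scheduling Algorithm}
The MDP has the following components.

\textit{State:} A state is a pair $s=(v,b)$ with $0\leq b<L$ and $v\geq\max\{b,1\}$. Here, $b\geq1$ is the age of the packet in service, and $b=0$ marks an empty server. We write $s_0=(1,0)$.

\textit{Action:} We may \emph{sample}, which preempts any packet in service, \emph{keep} the current packet if $b\geq1$, or \emph{idle}, which leaves the server empty.

\textit{Transition probabilities:} Sampling leads to $s_0$ with probability $q_1$, and to $(v+1,1)$ otherwise. Keeping leads to $(b+1,0)$ with probability $q_{b+1}$, and to $(v+1,b+1)$ otherwise. Idling leads to $(v+1,0)$.

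\textit{Cost:} Every action costs $c(v)$.

Let $V_0=0$, and for $n\geq1$ define
\begin{align}
Q_n(v,b)&=c(v)+q_{b+1}V_{n-1}(b+1,0)\nonumber\\
&\qquad+r_{b+1}V_{n-1}(v+1,b+1),\label{eq:Q}\\
V_n(v,b)&=\min\{Q_n(v,0),\,Q_n(v,b)\},\label{eq:V}\\
D_n(v,b)&=Q_n(v,0)-Q_n(v,b).
\end{align}
Terms with the factor $r_L=0$ are omitted. With $n$ slots left, $Q_n(v,0)$ is the cost of sampling, $Q_n(v,b)$ for $b\geq1$ is the cost of keeping, and $D_n$ is the advantage of keeping. The relative value iterates of \cite{BU} differ from $V_n$ and $Q_n$ by a constant depending only on $n$, so they give the same $D_n$.

For real $v$, these formulas define continuous piecewise linear functions. A prime will denote the right derivative in $v$. The delivery term in (\ref{eq:Q}) does not depend on $v$, and hence
\begin{align}\label{eq:slope}
Q_n'(v,b)=c'(v)+r_{b+1}V_{n-1}'(v+1,b+1).
\end{align}
Also, $V_n'(v,b)$ is one of $Q_n'(v,0)$ and $Q_n'(v,b)$. By induction, $V_n'\geq c'\geq0$ for $n\geq1$.

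We begin by checking that nothing is lost by leaving the idle action out of (\ref{eq:V}).

\begin{theorem}\label{th:idle}
$V_n(s)$ is the least expected cost of $n$ slots from $s$ over all causal policies. Moreover, $D_n(b,b)\leq0$ for $b\geq1$, and $h_n(s):=V_n(s)-V_n(s_0)\geq0$.
\end{theorem}

\begin{proof}
The function $U=V_{n-1}(\cdot,0)$ is nondecreasing, and $V_{n-1}(v,b)\leq U(v)$. Thus,
\begin{align}\label{eq:idle}
Q_n(v,0)-c(v)\leq q_1U(1)+r_1U(v+1)\leq U(v+1).
\end{align}
The last term is the cost that remains after idling. Hence, (\ref{eq:V}) is the dynamic programming recursion for all three actions.

If $V_{n-1}(j,j)=U(j)$ for all $j$, then (\ref{eq:idle}) gives $Q_n(b,b)=c(b)+U(b+1)\geq Q_n(b,0)$. By induction, $D_n(b,b)\leq0$ and $V_n(b,b)=V_n(b,0)$ for all $n$. Monotonicity in $v$ now gives $h_n\geq0$.
\end{proof}

The next theorem takes us from $n$ slots to the average cost. It involves integer states only.

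\begin{theorem}\label{th:limit}
Let $m$ be an integer with $2\leq m\leq L$, such that $D_n(v,b)\leq0$ for all $n$ and all states with $b\geq m$. (For $L<\infty$, this is vacuous with $m=L$.) Then, $h_n$ and $D_n$ have pointwise limits $h$ and $D$, and
\begin{align}\label{eq:B}
h_n(v,b)\leq B(v):=\sum_{k\geq0}(1-q_1^m)^{\lfloor k/m\rfloor}(v+k).
\end{align}
A policy that never idles is optimal for (\ref{eq:obj}) if, at the states it visits, it keeps only where $D\geq0$ and preempts only where $D\leq0$.
\end{theorem}

\begin{proof}
Let $P_n$ be the transition matrix of a rule that attains the minimum in (\ref{eq:V}) and samples whenever $b\geq m$. Put $u_n=V_{n+1}-V_n$. Using each of two consecutive rules in place of the other gives
\begin{align}\label{eq:sand}
P_{n+1}u_{n-1}\leq u_n\leq P_nu_{n-1}.
\end{align}
Any sequence of these rules samples within $m$ slots. If that packet and its successors each take one slot, the state after $m$ slots is $s_0$. Thus, every row of a product of $m$ of the matrices $P_n$ has mass at least $q_1^m$ at $s_0$.

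Let $\omega_n(M)$ be the maximum minus the minimum of $u_n$ over the states with $v\leq M$. The age rises by at most one per slot, so applying (\ref{eq:sand}) once, or $m$ times, gives
\begin{align*}
\omega_{n+1}(M)&\leq\omega_n(M+1),\\
\omega_{n+m}(M)&\leq(1-q_1^m)\,\omega_n(M+m).
\end{align*}
Since $u_0=c$, we have $\omega_0(M)\leq M$. Therefore,
\begin{align*}
|h_{n+1}(v,b)-h_n(v,b)|\leq\omega_n(v)\leq(1-q_1^m)^{\lfloor n/m\rfloor}(v+n).
\end{align*}
This proves (\ref{eq:B}) and the convergence of $h_n$. By (\ref{eq:Q}), $D_n$ converges too, and $u_n(s_0)=1+r_1h_n(2,1)$ has a limit $g$.

Subtract $V_{n-1}(s_0)$ from (\ref{eq:V}) and let $n\to\infty$. Along a policy as in the statement, we get $g+h(s(t))=c(v(t))+\mathbb{E}[h(s(t+1))\mid s(t)]$. As $h\geq0$, its expected cost over $T$ slots is at most $Tg+h(s(1))$. By Theorem~\ref{th:idle}, every policy costs at least $V_T(s_0)=\sum_{n<T}u_n(s_0)=Tg+o(T)$.
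\end{proof}

We now describe the double-threshold policies of \cite{BU}. For positive integers $\alpha$ and $\beta$, the policy $\pi(\alpha,\beta)$ acts as follows:
\begin{itemize}
\item It keeps the packet in service if $v>\alpha$ and $1\leq b<\beta$.
\item It samples in every other state.
\end{itemize}
Thus, $\pi(1,1)$ is the always-preempt policy. For this family, Theorem~\ref{th:limit} becomes the following test.

\begin{corollary}\label{cor}
With $m$ as in Theorem~\ref{th:limit}, suppose that
\begin{align}\label{eq:test}
D(w,1)>0\ \Longrightarrow\ D(v,b)\geq0
\end{align}
whenever $1\leq b<m$ and $v\geq w+b-1$. Then, $\pi(1,1)$ or some $\pi(\alpha,m)$ with $\alpha<K$ is optimal.
\end{corollary}

\begin{proof}
If $D(\cdot,1)\leq0$, then $\pi(1,1)$ is optimal, as it only visits states with $b\leq1$. Otherwise, let $w=\alpha+1$ be the least integer with $D(w,1)>0$. We have $1\leq\alpha<K$, because $D(1,1)\leq0$ and, by (\ref{eq:slope}), $D(v,1)$ is constant for $v\geq K$. Started from an empty server, $\pi(\alpha,m)$ keeps only at states with $b<m$ and $v\geq\alpha+b$, where $D\geq0$. It preempts only at $(v,1)$ with $v\leq\alpha$ and at states with $b=m$, where $D\leq0$.
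\end{proof}

It remains to verify (\ref{eq:test}) under each of the three conditions. We start with the condition on the hazard rates.

\begin{theorem}\label{th:A}
If $q_j\leq q_1$ for all $j\geq3$, then a double-threshold policy with $\beta\leq2$ is optimal. If also $q_2\leq q_1$, then the always-preempt policy is optimal.
\end{theorem}

\begin{proof}
We first show that $D_n(v,b)\leq0$ whenever $b\geq1$ and $q_{b+1}\leq q_1$, which covers all $b\geq2$. Let $U=V_{n-1}(\cdot,0)$. By induction, $V_{n-1}(v+1,b+1)=U(v+1)$, so
\begin{align*}
Q_n(v,b)-c(v)&=U(v+1)-q_{b+1}[U(v+1)-U(b+1)]\\
&\geq U(v+1)-q_1[U(v+1)-U(1)].
\end{align*}
By (\ref{eq:idle}), this is at least $Q_n(v,0)-c(v)$, as required. Thus, Theorem~\ref{th:limit} applies with $m=2$. If $q_2\leq q_1$, then $D\leq0$, and always preempting is optimal.

Now let $q_2>q_1$, i.e., $r_2<r_1$. We claim that
\begin{align}\label{eq:inv}
r_2V_n'(v,0)\leq r_1V_n'(v,1)\leq r_1V_n'(v,0).
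\end{align}
This is trivial for $n=0$. Assume it for $n-1$, and put $x=V_{n-1}'(v+1,0)$ and $y=V_{n-1}'(v+1,1)$. By (\ref{eq:slope}) and the first paragraph,
\begin{align*}
Q_n'(v,0)=c'(v)+r_1y,\qquad Q_n'(v,1)=c'(v)+r_2x.
\end{align*}
From $y\leq x$, we get $r_2Q_n'(v,0)\leq r_1Q_n'(v,1)$. From $r_2x\leq r_1y$, we get $Q_n'(v,1)\leq Q_n'(v,0)$. So (\ref{eq:inv}) holds whichever of these two slopes equals $V_n'(v,1)$. We have also shown that $D_n'(v,1)\geq0$. Hence, $D(\cdot,1)$ is nondecreasing, which gives (\ref{eq:test}).
\end{proof}

From here on, $L<\infty$ and $m=L$. The next two assumptions are those of \cite{BU} in our notation, with $v$ real.

\begin{assumption}\label{as:1}
We have $q_1\leq\cdots\leq q_{L-1}$. For every $n$, every state $(v,b')$ and every $1\leq b\leq b'$, $D_n(v,b)\geq0$ implies $D_n(v,b')\geq0$.
\end{assumption}

By Theorem~\ref{th:idle}, keeping is no better than sampling at $v=b$. The first crossing of the two costs is therefore at
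\begin{align}
\theta_n(b)=\inf\{v\geq b: D_n(v,b)>0\},\qquad 1\leq b<L,
\end{align}
with $\theta_n(b)=\infty$ if there is none.\footnote{Reference \cite{BU} does not define a crossing. We take it to mean that the order of the two costs reverses, and we read the assumption as holding for each $n$. If mere contact counted, then $D_1\equiv0$ would be a crossing, and the no-crossing alternatives in \cite{BU} could never occur.}

\begin{assumption}\label{as:2}
For all $n\geq2$, $1\leq b<L$ and $b'\in\{1,b+1\}$ with $b'<L$,
\begin{align}\label{eq:as2}
\theta_{n-1}(b')<\infty\ \Longrightarrow\ \theta_{n-1}(b')-1\leq\theta_n(b)<\infty .
\end{align}
\end{assumption}

Under the first assumption, the slopes are ordered by the age of the packet.

\begin{theorem}\label{th:B}
If $L<\infty$ and Assumption~\ref{as:1} holds, then a double-threshold policy is optimal.
\end{theorem}

\begin{proof}
We claim that $V_n'(v,b)$ is nonincreasing in $b$. This is trivial for $n=0$. Assume it for $n-1$. Since $r_1\geq\cdots\geq r_L=0$, (\ref{eq:slope}) shows that $Q_n'(v,b)$ is nonincreasing in $b$. In particular, $D_n'\geq0$. Thus, $V_n'(v,b)$ equals $Q_n'(v,0)$ if $D_n(v,b)<0$, and $Q_n'(v,b)$ if $D_n(v,b)\geq0$. By Assumption~\ref{as:1}, the values $b\geq1$ of the first kind precede those of the second kind, which proves the claim.

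If $D(w,1)>0$, then $D_n'\geq0$ gives $D_n(v,1)>0$ for all large $n$ and all $v\geq w$. Assumption~\ref{as:1} then gives $D_n(v,b)\geq0$, and (\ref{eq:test}) follows.
\end{proof}

Under the second assumption, $D_n$ is affine beyond its first crossing until the cap is felt. A large cap ensures that it cannot then fall back to zero.

\begin{theorem}\label{th:C}
Let $L<\infty$. There is a finite $K_0$, depending only on the distribution of $Y$, such that if $K_0\leq K\leq\infty$ and Assumption~\ref{as:2} holds, then a double-threshold policy is optimal.
\end{theorem}

\begin{proof}
Let $R$ consist of all products of fewer than $2L$ factors from $\{r_1,\ldots,r_L\}$, with repetition allowed. This finite set contains $0$ and $1$. Choose $\sigma>0$ below every positive sum of $2L$ differences of elements of $R$. Choose an integer $N\geq L$ with $r_1N>B(L)$, and put
\begin{align}
K_0=N+3L+4L^2/\sigma .
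\end{align}

First, we locate the crossings. For $n\geq2$, the bounds $V_{n-1}'\geq c'$ and $h_{n-1}(1,1)\geq0$ give $h_{n-1}(N+1,1)\geq N$. By (\ref{eq:Q}) and (\ref{eq:B}),
\begin{align*}
D_n(N,L-1)=r_1h_{n-1}(N+1,1)-h_{n-1}(L,0)>0 .
\end{align*}
So $\theta_n(L-1)\leq N$ for $n\geq2$. Repeated use of (\ref{eq:as2}) shows that $\theta_n(b)$ is finite for all $b$ once $n\geq L$, and that every finite $\theta_n(b)$ satisfies
\begin{align}
\theta_n(b)&\leq\theta_{n+b-1}(1)+b-1\label{eq:chain}\\
&\leq\theta_{n+b}(L-1)+b\leq N+L.\nonumber
\end{align}

Next, we prove by strong induction on $n$ that
\begin{align}\label{eq:single}
D_n(v,b)\geq0\quad\text{for all } v\geq\theta_n(b).
\end{align}
Let $\theta=\theta_n(b)$ be finite and let $v\geq\theta$. Start at $(v,b)$ with $n$ slots left, and either sample or keep. Then, until the first delivery, use this rule: with $k$ slots left, keep a packet of age $i$ if and only if $\theta_k(i)<\infty$.

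This rule attains the minimum in (\ref{eq:V}) at each step. Indeed, after $j$ slots without a delivery, $1\leq j<n$, the state is $(v+j,b_j)$, where $b_0=b$ and $b_j\in\{1,b_{j-1}+1\}$. If $\theta_{n-j}(b_j)=\infty$, sampling is optimal by definition. Otherwise, $j$ uses of (\ref{eq:as2}) give $\theta_{n-j}(b_j)\leq\theta+j\leq v+j$, and keeping is optimal by the induction hypothesis.

The rule does not depend on $v$, and so neither does the law of the first delivery time and of the state that follows it. If $n>2L$, the rule keeps for $1\leq j\leq L$, and a delivery occurs within $L$ slots. Thus, for every $n$, only the first $2L$ slots have costs that depend on $v$. Also, $D_n(\theta,b)=0$, by continuity and $D_n(b,b)\leq0$. Subtracting the costs of the two initial actions, we obtain
\begin{align}\label{eq:affine}
D_n(v,b)=\sum_{j=0}^{2L-1}a_j\,[c(v+j)-c(\theta+j)],\quad v\geq\theta.
\end{align}
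Here, $a_j=0$ for $j\geq n$. For $j<n$, $a_j$ is the difference between the two probabilities of no delivery in the first $j$ slots, each of which lies in $R$.

Let $A=\sum_ja_j$, and note that $\theta\leq N+L<K-2L$. For $\theta\leq v\leq K-2L$, (\ref{eq:affine}) reads $D_n(v,b)=A(v-\theta)$. The definition of $\theta$ forces $A>0$, and hence $A\geq\sigma$. If $K$ is finite and $v>K-2L$, each bracket in (\ref{eq:affine}) is within $2L$ of $K-\theta$. As $|a_j|\leq1$,
\begin{align*}
D_n(v,b)\geq\sigma(K-N-L)-4L^2>0 .
\end{align*}
This proves (\ref{eq:single}).

Finally, if $D(w,1)>0$, then $\theta_n(1)\leq w$ for all large $n$. By (\ref{eq:chain}), $\theta_n(b)\leq w+b-1$ for all large $n$, and (\ref{eq:single}) gives (\ref{eq:test}).
\end{proof}

\section{Numerical Results}
We close with an example that can be checked by hand. Let $Y$ be uniform on $\{1,2\}$. By Theorem~\ref{th:A}, it is enough to compare the following policies:
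\begin{itemize}
\item Under $\pi(1,1)$, which always preempts, the stationary age is geometric with mean $2$.
\item Under $\pi(1,2)$, which never preempts, the average age is $\mathbb{E}[Y]+\mathbb{E}[Y(Y-1)]/(2\mathbb{E}[Y])=11/6$.
\item Under $\pi(\alpha,2)$ with $\alpha\geq2$, the stationary probability of age $v$ is proportional to $\frac12-2^{-\alpha}$ for $v=1$, and to $2^{-v}$ for $2\leq v\leq\alpha+1$. The average age is $2-(\alpha-1)/(2^{\alpha+1}-3)$.
\end{itemize}
For $K=\infty$, the minimum over all causal policies is therefore $9/5$, and it is attained by $\pi(2,2)$.

\end{document}
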